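\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{On the Price of Node Inaccessibility in Gossip Learning: An Exponential Law and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gossip learning (GL) trains a model without a server, which suits networks of unmanned aerial vehicles, where nodes regularly lose contact. Existing analysis bounds the error of one GL algorithm by the number of inaccessible nodes and the duration of their outages, and leaves open how much a better algorithm could recover. We answer this question for smooth, strongly convex losses. Let each of $n$ nodes be independently inaccessible for a fraction $q\le1/2$ of the time, in memoryless outages of mean length $1/\lambda$. For a condition number $\kappa\ge n^2/(1+qn)$, outages multiply the optimal number of rounds to reach high accuracy by
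\[
\min\Big\{(1-q)^{-n},\ 1+\frac{\sqrt{1+qn}}{\lambda n}\Big\},
\]
up to absolute constant factors and an additive $\ln\kappa$. The price is thus exponential in the mean number $qn$ of inaccessible nodes at first, and then grows as its square root. For smaller $\kappa$, our bounds match within one logarithmic factor. The lower bound covers all randomized algorithms, even those that foresee the outages. It uses quadratic losses in which each new direction is split into shares held by all nodes.
\end{abstract}

\section{Introduction}
Unmanned aerial vehicles (UAVs) that survey farmland collect data far from any base station. Gossip learning (GL) \cite{ormandi} lets them train a common model through direct exchanges. A UAV that flies out of range, however, takes its data with it, and it later returns with a model that has drifted away from the others.

Liu et al.~\cite{liu} studied this situation for smooth, strongly convex losses and exponentially distributed outages of rate $\lambda$. Their error bound contains a term proportional to $n_2/(n\lambda)$, where $n_2$ of the $n$ nodes are inaccessible, and this term survives a decaying learning rate. They suggested reducing it through better connectivity, drift correction, node selection, and smaller weights for rejoining nodes.

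An upper bound for one algorithm does not tell us how far such remedies can go. The usual lower-bound construction, a chain of coordinates whose links are divided among the nodes, does not settle the question either. If a link has one owner, a random outage rarely hits that owner. If it has several owners, any one of them can reveal the next coordinate. We need a link that is blocked when \emph{any} small group of nodes is absent.

This paper constructs such a link and uses it to find the price of inaccessibility. We make three contributions.
\begin{itemize}
\item We construct quadratic losses that are hard for every outage pattern with enough absences. The losses are chosen before the pattern, and the identity of the absent nodes is irrelevant (Proposition~\ref{prop}).
\item We derive a lower bound for all algorithms under independent memoryless outages (Theorem~\ref{lower}). It has an exponential regime and a square-root regime in the number of inaccessible nodes.
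\item We give serverless algorithms that converge linearly to the exact optimum (Theorem~\ref{upper}). For ill-conditioned problems, their slowdown matches the lower bound up to a constant factor and an additive logarithm (Corollary~\ref{cor}).
\end{itemize}
Table~\ref{notation} collects the main symbols.

\begin{table}[ht]
\caption{Notation.}\label{notation}
\centering
\begin{tabular}{c p{6.1cm}}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$F_i$, $F$, $w^*$ & Local loss, global loss, and global minimizer.\\
$\kappa$ & Condition number $L/\mu$.\\
$\mathcal A(t)$ & Set of nodes accessible in round $t$.\\
$p$, $\lambda$ & Dropout and rejoin probabilities per round.\\
$q$ & Inaccessible fraction of time, $p/(p+\lambda)$.\\
$\bar n_2$ & Mean number of inaccessible nodes, $qn$.\\
$P_0$ & Probability that all are accessible, $(1-q)^n$.\\
$h$ & The ratio $n/\sqrt{(1+\bar n_2)\kappa}$.\\
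$c$, $C$ & Positive absolute constants, which may vary.\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
Koloskova et al.~\cite{koloskova} analyzed decentralized stochastic gradient descent on changing graphs, and Liu et al.~\cite{liu} treated inaccessible nodes separately from accessible ones. Wang et al.~\cite{discount} recently proved upper and lower bounds on the aggregation error of staleness-weighted rules, within a statistical model of staleness. For federated learning, Gu et al.~\cite{gu} stored the last update of every device. Their lower bound comes from gradient noise and vanishes for exact gradients.

The closest complexity results form two groups. In the first, participants are sampled afresh or chosen by the algorithm. It includes the optimal rates for finite sums \cite{woodworth,katyusha}, upper and lower bounds for random participation \cite{tamuna,fan}, and a hidden-client chain for cohorts of at most half the clients \cite{rui}. These models do not describe a network in which most nodes are present while a few stay away for long. In the second group, the noise is Markovian. Even \cite{even} and Beznosikov et al.~\cite{beznosikov} gave bounds in terms of hitting or mixing times, and the latter showed that a factor of the mixing time in front of $\sqrt\kappa$ is necessary in the worst case. The mixing time of independent outages is at least of order $1/\lambda$. We show that their true price is far smaller and determine how it depends on $\bar n_2$, which to our knowledge no earlier bound does.

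Our proofs borrow several tools. The lower bound starts from Nesterov's chain \cite{nesterov} and its distributed version \cite{arjevani}. Its tensor powers are those of the Fock space in free probability \cite{voiculescu}, and its last step adapts random-rotation arguments \cite{woodworth,chewi}. The algorithm combines accelerated proximal steps \cite{guler,catalyst}, stored gradients \cite{defazio}, an accelerated inner solver \cite{tseng}, and waveform relaxation \cite{waveform}. The new ingredients are the shared links, their analysis, and a martingale argument that lets the inner solver lose nodes while it runs.

\section{Problem Setup and Assumptions}
\subsection{Gossip Learning}
There are $n\ge2$ nodes, and node $i$ can evaluate only its own loss $F_i:\R^d\to\R$. The goal is to find the minimizer $w^*$ of
\begin{equation}
F(w)=\frac1n\sum_{i=1}^nF_i(w).
\end{equation}
To cover all variants of GL, we let round $t$ consist of three steps.
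\begin{enumerate}
\item \textbf{Exchange.} The nodes in $\mathcal A(t)$ send each other arbitrary messages.
\item \textbf{Local evaluation.} Every node $i$, accessible or not, evaluates $F_i$ and $\nabla F_i$ at one point of its choice.
\item \textbf{Update.} The nodes in $\mathcal A(t)$ exchange messages again, and every node updates its memory arbitrarily.
\end{enumerate}
After $T$ rounds, a designated node outputs $\widehat w$. Algorithms may be randomized, and they know the parameters introduced below. We write $T(\epsilon)$ for the least $T$ such that some algorithm achieves $\|\widehat w-w^*\|\le\epsilon\|w^*\|$ with probability at least $2/3$, for all admissible losses in all dimensions.

The iteration of \cite{liu} with exact gradients is a special case, whatever its gossip matrices and learning rates. We ask: \textbf{(1) Do outages force a gap to the optimum? (2) How much must they slow down learning? (3) Which matters more, their number or their duration?}

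\subsection{Assumptions and Notation}
\begin{assumption}\label{a1}
Each $F_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu\ge8$.
\end{assumption}
\begin{assumption}\label{a2}
The states of the nodes are independent stationary Markov chains that do not depend on the losses. In each round, an accessible node drops out with probability $p$ and an inaccessible node rejoins with probability $\lambda$, where $0<p\le\lambda\le1/2$.
\end{assumption}
Assumption~\ref{a2} is the discrete-time form of the dropout model in \cite{liu}. We need no bound on the gradients or on the data heterogeneity. Throughout, we put
\begin{equation}\label{params}
\begin{gathered}
\nu=1+\bar n_2,\qquad \beta=\sqrt\nu/n,\qquad \vartheta=\sqrt{8/\kappa},\\
\ell=\big\lceil\vartheta^{-1}\ln(1+\vartheta/\beta)\big\rceil,\qquad B=\lceil1/\lambda\rceil .
\end{gathered}
\end{equation}
Note that $\nu\le n$ and $\vartheta/\beta=\sqrt8\,h$.

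\section{Convergence Analysis}
We first bound the progress that is possible under a fixed pattern of absences. We then apply the bound to random outages and show that it can be attained.

\subsection{One Instance for All Outage Patterns}
Let $v$ be a unit vector orthogonal to $\R^n$. Give node $i$ the \emph{share}
\begin{equation}\label{share}
b_i=\beta v+e_i-\tfrac1n\mathbf 1 ,
\end{equation}
where $e_i$ is the $i$-th coordinate vector. The average of all shares is $\beta v$. If any $f$ shares are withheld, the squared distance from $v$ to the span of the others is at least $f/(f+\nu)$. Our instance is a chain in which every $\ell$-th link, called a \emph{gate}, lets node $i$ pass from a known direction $x$ to $x\otimes b_i$, whereas the minimizer lies along $v,\ v\otimes v,\dots$. The gates limit progress while some nodes are absent, and the ordinary links limit it while all are present.

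\begin{definition}
A \emph{plan} is a finite sequence $A_1,A_2,\dots$ of subsets of $[n]$, called \emph{stages}. At stage $s$, a \emph{central method} evaluates $F_i$ and $\nabla F_i$ at one point for each $i\in A_s$. These points may depend on all answers from earlier stages.

A \emph{window} is an interval of stages. It may be declared \emph{short}, at cost $1$, if it has at most $\ell$ stages. It may be declared \emph{blind}, at cost $1+\nu/f$, if some $f\ge1$ nodes appear in none of its stages. The \emph{cost of the plan} is the least total cost of a partition into such windows.
\end{definition}

\begin{proposition}\label{prop}
For all integers $k,N_0\ge1$, there is a distribution over quadratic losses satisfying Assumption~\ref{a1}, with $w^*\ne0$, that has the following property. For every plan with at most $N_0$ evaluations and cost at most $k/2$, the output of every randomized central method satisfies
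\begin{equation}
\|\widehat w-w^*\|\ge\tfrac12\,\kappa^{-1/4}e^{-4k\ell\vartheta}\|w^*\|
\end{equation}
with probability at least $9/10$.
\end{proposition}
Appendix~\ref{app1} gives the proof.

\begin{remark}
The cost of a blind window does not depend on its length. While a fixed group of about $\nu$ nodes is absent, the others advance by only a constant number of gates, however much they compute and communicate.
\end{remark}

\subsection{Optimal Convergence under Node Inaccessibility}
\begin{theorem}\label{lower}
Under Assumption~\ref{a2}, let
\begin{equation}\label{gamma}
\gamma=\min\Big\{\frac1{\sqrt\kappa},\ \frac{P_0}{\sqrt\kappa}+\lambda\ln(1+h)\Big\}.
\end{equation}
For every $T$ and every algorithm, there are quadratic losses satisfying Assumption~\ref{a1}, with $w^*\neq0$, such that
\begin{equation}
\|\widehat w-w^*\|\ge\tfrac12\,\kappa^{-1/4}(1+h)^{-C}e^{-C\gamma T}\|w^*\|
\end{equation}
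with probability at least $4/5$. This holds even if the algorithm is given $\mathcal A(1),\dots,\mathcal A(T)$ in advance.
\end{theorem}
Appendix~\ref{app2} gives the proof.

\begin{theorem}\label{upper}
Under Assumptions~\ref{a1} and \ref{a2}, for every $0<\epsilon<1$,
\begin{align}
T(\epsilon)&\le\frac{C}{P_0}\Big(\sqrt\kappa\ln\frac\kappa\epsilon+\frac{\ln n}{\lambda}\Big),\label{up1}\\
T(\epsilon)&\le C\Big(\sqrt\kappa\ln(n\kappa)+\frac{1+1/h}{\lambda}\Big)\ln\frac\kappa\epsilon\nonumber\\
&\qquad+\frac{C\ln(n\kappa)}\lambda .\label{up2}
\end{align}
Neither algorithm needs a permanently accessible node or knowledge of future outages.
\end{theorem}
Appendix~\ref{app3} gives the algorithms and the proof. The first algorithm works only in rounds when everyone is accessible. The second represents absent nodes by stored gradients and reweights the remaining nodes.

\begin{corollary}\label{cor}
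Suppose also that $\kappa\ge n^2/(1+\bar n_2)$, and let
\begin{equation}\label{S}
S=\min\Big\{(1-q)^{-n},\ 1+\frac{\sqrt{1+\bar n_2}}{\lambda n}\Big\}.
\end{equation}
For all $\epsilon$ below a threshold depending on $n,\kappa,p,\lambda$,
\begin{equation}
c\,S\ \le\ \frac{T(\epsilon)}{\sqrt\kappa\,\ln(1/\epsilon)}\ \le\ C\,(S+\ln\kappa).
\end{equation}
\end{corollary}
Appendix~\ref{app4} gives the proof. It also shows that, for every $\kappa\ge8$, the two theorems match within a factor $O(\ln(n\kappa))$ as $\epsilon\to0$.

\begin{remark}
Without outages, the optimal number of rounds has order $\sqrt\kappa\ln(1/\epsilon)$, so $S$ is the slowdown caused by outages. It is determined up to a constant factor whenever $S\ge\ln\kappa$. The first entry in \eqref{S} lies between $e^{\bar n_2}$ and $4^{\bar n_2}$.
\end{remark}

\begin{remark}
Theorem~\ref{upper} shows that the non-vanishing term in \cite[Theorem~1]{liu} is not a barrier imposed by the outage model. Theorem~\ref{lower} shows what no algorithm can remove. The lower bound applies to every communication graph among the accessible nodes, while the upper bound assumes that they can reach each other within a round.
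\end{remark}

\subsection{Practical Implications}
We revisit the three recommendations of \cite{liu} in terms of the worst-case slowdown \eqref{S}.

\subsubsection{Number of Inaccessible Nodes}
In the exponential regime, lowering $\bar n_2$ by one divides $S$ by at least $e$. In the square-root regime, halving $\bar n_2$ gains at most a factor $\sqrt2$, whereas halving the duration at fixed $\bar n_2$ gains up to a factor $2$. If the mean duration is below $n/\sqrt{1+\bar n_2}$, outages cost at most a logarithmic factor.

\subsubsection{Data Heterogeneity}
Drift correction with stored gradients removes the gap entirely. The bound \eqref{up2} is the same for mildly and for strongly non-i.i.d.\ data.

\subsubsection{Weights of Rejoining Nodes}
No rule for weighting or selecting nodes can beat Theorem~\ref{lower}. The theorem also allows arbitrary training during outages, while our algorithms use none. With exact gradients, such training can therefore improve the worst-case rate by at most a logarithmic factor.

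\section{Numerical Illustration}
Table~\ref{values} evaluates formula \eqref{S} for $n=100$. These values omit the absolute constants and are not measurements from training. With long outages, the first five inaccessible nodes raise $S$ to $169$, and the next $43$ multiply it by only about four. For comparison, the parameters $n=14$, $p=0.1$, $\lambda=0.2$ from \cite{liu} give $S\approx1.9$ if range limits are ignored.

\begin{table}[ht]
\caption{The slowdown $S$ for $n=100$.}\label{values}
\centering
\begin{tabular}{c c c c c c c}
\hline
$\bar n_2$ & 1 & 3 & 5 & 8 & 24 & 48\\ \hline
$1/\lambda=10^2$ & 2.4 & 3.0 & 3.4 & 4.0 & 6.0 & 8.0\\
$1/\lambda=10^4$ & 2.7 & 21 & 169 & 301 & 501 & 701\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
We have determined how far learning under independent memoryless outages can be improved. Outages force no gap to the optimum, but they force a slowdown that is first exponential and then of square-root order in the number of inaccessible nodes. Three limitations remain. A logarithmic gap is left when the slowdown is small or the problem is well conditioned. The dimension of the hard instance is exponential in the number of gates. Finally, the upper bound uses exact gradients and has large constants.

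\onecolumn
\appendix
Symbols introduced within a proof are local to that proof.

\subsection{Proof of Proposition~\ref{prop}}\label{app1}
\begin{proof}
\emph{Step 1: the chain.} Let $\mathcal V=\R v\oplus\R^n$. The shares \eqref{share} satisfy
\[
\langle b_i,v\rangle=\beta,\qquad \frac1n\sum_ib_i=\beta v,\qquad \|b_i\|^2=\beta^2+1-\frac1n\le1 .
\]
The chain has positions $j=0,\dots,J$, where $J=k\ell$. The positions $\ell,2\ell,\dots,k\ell$ are the gates. Put
\[
\mathcal H_j=\mathcal V^{\otimes\lfloor j/\ell\rfloor},\qquad v_j=v^{\otimes\lfloor j/\ell\rfloor}\in\mathcal H_j,\qquad \mathcal H=\bigoplus_{j=0}^J\mathcal H_j ,
\]
with $\mathcal V^{\otimes0}=\R$. At a gate, let $a_j=1/\beta$ and define $C_{ij}:\mathcal H_j\to\mathcal H_{j-1}$ by $C_{ij}(x\otimes y)=\langle b_i,y\rangle x$. Elsewhere, let $a_j=1$ and let $C_{ij}$ be the identity. In both cases, for $j\ge1$,
\begin{equation}\label{C}
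\|C_{ij}\|\le1,\qquad C_{ij}v_j=v_{j-1}/a_j,\qquad \frac1n\sum_iC_{ij}^\top v_{j-1}=v_j/a_j .
\end{equation}
Define the linear map $D_i$ on $\mathcal H$ by
\[
(D_ix)_j=\frac{x_{j-1}}{\sqrt{a_{j-1}a_j}}-C_{ij}x_j,\qquad 1\le j\le J .
\]
It is the difference of two contractions, so $\|D_i\|\le2$.

We prescribe the minimizer $x^*$ by $x_j^*=\sqrt{a_j}\,\alpha_jv_j$, where $\alpha_0=1$ and $\alpha_j=\alpha_{j-1}/(1+\vartheta a_j+\vartheta^2a_j^2)$. Let $I_0=I_{J+1}=0$, and for $1\le j\le J$ let
\begin{equation}\label{I}
I_j=\frac{\alpha_{j-1}-\alpha_j}{a_j}=\vartheta(1+\vartheta a_j)\alpha_j\le\vartheta\alpha_{j-1}.
\end{equation}
By \eqref{C}, $(D_ix^*)_j=\sqrt{a_j}\,I_jv_{j-1}$ for every $i$, and hence
\begin{equation}\label{DD}
\Big(\frac1n\sum_iD_i^\top D_ix^*\Big)_j=\frac{I_{j+1}-I_j}{\sqrt{a_j}}\,v_j .
\end{equation}
Let $\Lambda$ act on $\mathcal H_j$ as the scalar $\Lambda_j$, where $\Lambda_0=\vartheta^2$ and $\Lambda_j=(I_j-I_{j+1})/(a_j\alpha_j)$ for $j\ge1$. Since $0\le I_{j+1}\le\vartheta\alpha_j$, equation \eqref{I} gives $\vartheta^2\le\Lambda_j\le\vartheta+\vartheta^2\le2$. Therefore
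\[
Q_i=\frac L8\big(D_i^\top D_i+\Lambda\big)
\]
has all its eigenvalues in $[\mu,L]$. By \eqref{DD}, the vector $g=\frac1n\sum_iQ_ix^*$ lies in $\mathcal H_0$. The average of the functions $\frac12\langle x,Q_ix\rangle-\langle g,x\rangle$ is minimized at $x^*$.

Equation \eqref{I} also gives $a_j\alpha_j^2\le(\alpha_{j-1}-\alpha_j)/\vartheta$. Using this, the inequality $1+u+u^2\le(1+u)^2$ for $u\geq0$, and the definition of $\ell$, we obtain
\begin{equation}\label{size}
\|x^*\|^2\le1+1/\vartheta\le\sqrt\kappa,\qquad
\|x_J^*\|\ge\alpha_J\ge\big[(1+\vartheta)^\ell(1+\vartheta/\beta)\big]^{-2k}\ge e^{-4k\ell\vartheta}.
\end{equation}

\emph{Step 2: the reachable subspace.} A \emph{vertex} is a position $j$ together with a word $(i_1,\dots,i_m)\in[n]^m$, where $m=\lfloor j/\ell\rfloor$. Its vector is $b_{i_1}\otimes\dots\otimes b_{i_m}\in\mathcal H_j$. For $j<J$, its \emph{$i$-child} is at position $j+1$ and has the same word, with the letter $i$ appended if $j+1$ is a gate. The vertices form a tree rooted at position $0$. By the definition of $D_i$, the operator $Q_i$ maps the vector of a vertex into the span of the vectors of four vertices, where they exist: the vertex itself, its $i$-child, its parent, and the $i$-child of its parent.

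Let $\mathcal T_0$ consist of the root. Obtain $\mathcal T_s$ from $\mathcal T_{s-1}$ by adding the $i$-children of all its vertices, for all $i\in A_s$. Let $\mathcal K_s$ be the span of the vectors of $\mathcal T_s$. Each $\mathcal T_s$ is closed under taking parents, so
\begin{equation}\label{K}
g\in\mathcal K_0,\qquad \mathcal K_{s-1}+Q_i\mathcal K_{s-1}\subseteq\mathcal K_s\quad\text{for }i\in A_s .
\end{equation}
Let $\mathcal K$ be the last of these spaces. Each vertex appears at least one stage after its parent. Hence a word $(i_1,\dots,i_k)$ is reached at position $J$ only if there are stages $s_1,\dots,s_k$ with
\begin{equation}\label{adm}
i_u\in A_{s_u}\quad\text{and}\quad s_{u+1}\ge s_u+\ell\qquad\text{for all applicable }u .
\end{equation}

\emph{Step 3: the distance to $\mathcal K$.} Fix a partition of the plan into windows $1,\dots,R$ of total cost at most $k/2$. If window $r$ is short, let $G_r=\{0\}$. If it is blind, with a set $M$ of $f$ absent nodes, let $G_r=\operatorname{span}\{b_i:i\notin M\}$. Put $\delta_r=\operatorname{dist}(v,G_r)^2$. In the blind case, the vector
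\[
y=v+\beta n\Big(\frac{\mathbf 1_M}f-\frac{\mathbf 1}n\Big)
\]
is orthogonal to $b_i$ for all $i\notin M$. It satisfies $\langle y,v\rangle=1$ and $\|y\|^2=1+\nu(1/f-1/n)$, so $\delta_r\ge1/(1+\nu/f)$. In both cases, $1/\delta_r$ is at most the cost of window $r$.

Let $\mathcal W(m,r)\subseteq\mathcal V^{\otimes m}$ be spanned by the tensors of the words of length $m$ that satisfy \eqref{adm} with all stages in windows $r,\dots,R$. Thus $\mathcal W(0,r)=\R$, $\mathcal W(m,R+1)=\{0\}$ for $m\ge1$, and $\mathcal W(m,r+1)\subseteq\mathcal W(m,r)$.

Consider such a word, with $m\ge1$ and $r\le R$. If window $r$ is blind and contains $s_1$, its tensor lies in $G_r\otimes\mathcal W(m-1,r)$. Otherwise $s_2,\dots,s_m$ all come after window $r$, and its tensor lies in $\mathcal V\otimes\mathcal W(m-1,r+1)$. Splitting $\mathcal V=G_r\oplus G_r^\perp$ gives
\[
\mathcal W(m,r)\subseteq\big[G_r\otimes\mathcal W(m-1,r)\big]\oplus\big[G_r^\perp\otimes\mathcal W(m-1,r+1)\big],
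\]
and the two summands are orthogonal. Let $\phi(m,r)$ be the squared norm of the projection of $v^{\otimes m}$ onto $\mathcal W(m,r)$. Then
\[
\phi(m,r)\le(1-\delta_r)\,\phi(m-1,r)+\delta_r\,\phi(m-1,r+1).
\]
Let $Z_1,\dots,Z_R$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $\delta_r$. The numbers $\Pr(Z_r+\dots+Z_R\ge m)$ satisfy this recursion with equality and have the same boundary values as $\phi$. Induction on $m$ and Markov's inequality give
\[
\phi(k,1)\le\Pr(Z_1+\dots+Z_R\ge k)\le\frac1k\sum_r\frac1{\delta_r}\le\frac12 .
\]
The $\mathcal H_J$-component of every element of $\mathcal K$ lies in $\mathcal W(k,1)$, and $x_J^*$ is a multiple of $v^{\otimes k}$. Thus
\begin{equation}\label{dist}
\operatorname{dist}(x^*,\mathcal K)\ge\|x_J^*\|/\sqrt2 .
\end{equation}

\emph{Step 4: arbitrary methods.} Let $N=20(N_0+1)\dim\mathcal H$, fix a unit vector $e\in\R^N$, and let $U$ be a uniformly random orthogonal map of $\mathcal H\otimes\R^N$. The losses are
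\[
F_i(w)=\tfrac12\big\langle w,\,U(Q_i\otimes\mathrm{Id})U^\top w\big\rangle-\big\langle U(g\otimes e),\,w\big\rangle .
\]
They satisfy Assumption~\ref{a1}, their law does not depend on the plan, and $w^*=U(x^*\otimes e)$.

Fix the random seed of the method. We reveal $U$ on a growing subspace $\mathcal D$, which starts as the span of $g\otimes e$. By invariance of the uniform measure, given everything revealed so far, $U$ is a uniformly random isometry from $\mathcal D^\perp$ to $(U\mathcal D)^\perp$. Let $\xi_1,\dots,\xi_{N_0+1}$ be independent standard Gaussian vectors in $\mathcal H\otimes\R^N$. Each stage is processed in two passes.
\begin{enumerate}
\item For each query point $w\notin U\mathcal D$, take its normalized component orthogonal to $U\mathcal D$. The preimage of this vector under $U$ is uniform on the unit sphere of $\mathcal D^\perp$. Generate it as the normalized projection onto $\mathcal D^\perp$ of the next unused $\xi_u$, and replace $\mathcal D$ by $\mathcal D+\R\xi_u$. Now $U^\top w\in\mathcal D$.
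\item For each query of a node $i$ at a point $w$, add $(Q_i\otimes\mathrm{Id})U^\top w$ to $\mathcal D$, and reveal its image using fresh randomness. This determines $F_i(w)$ and $\nabla F_i(w)$.
\end{enumerate}
At the end, apply the first pass to the output $\widehat w$.

View each $\xi_u$ as a matrix with rows in $\R^N$, and let $\mathcal Z$ be the span of all these rows. The space $\mathcal H\otimes\mathcal Z$ contains every $\xi_u$ and is invariant under every $Q_i\otimes\mathrm{Id}$. By \eqref{K} and induction, $\mathcal D\subseteq\mathcal K_s\otimes e+\mathcal H\otimes\mathcal Z$ after stage $s$. Hence $U^\top\widehat w\in x\otimes e+\mathcal H\otimes\mathcal Z$ for some $x\in\mathcal K$. Projecting onto $\mathcal H\otimes\mathcal Z^\perp$ yields
\[
\|\widehat w-w^*\|\ge\operatorname{dist}(x^*,\mathcal K)\,\operatorname{dist}(e,\mathcal Z).
\]
The law of $\mathcal Z$ is rotation invariant and $\dim\mathcal Z\le N/20$. The squared norm of the projection of $e$ onto $\mathcal Z$ therefore has mean at most $1/20$, so $\operatorname{dist}(e,\mathcal Z)^2\ge1/2$ with probability at least $9/10$. Combining this with \eqref{size} and \eqref{dist} proves the proposition.
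\end{proof}

\subsection{Proof of Theorem~\ref{lower}}\label{app2}
\begin{proof}
\emph{Step 1: from outages to a plan.} Fix the outage pattern. A central method simulates the algorithm as follows. In round $t$, it first replays, for each node that rejoins in this round, the evaluations that the node made during its outage. Each replay is a sequence of single-node stages. This postponement is valid because no other node could have used the answers earlier. The method then executes one stage with the set $\mathcal A(t)$. After round $T$, it replays any remaining evaluations of the output node. The resulting plan depends only on the pattern and has at most $nT$ evaluations. A replay is a blind window with $f=n-1$, so its cost is at most $3$.

\emph{Step 2: the expected cost.} Divide the rounds into blocks of length $B$, the last one possibly shorter. Note that $\lambda B\le3/2$. A node is inaccessible throughout a block with probability at least $q(1-\lambda)^{B-1}\ge q/4$. Let $f$ be the number of such nodes, and call the block \emph{good} if $f\ge\bar n_2/8$. By Chernoff's bound, a block is bad with probability at most $e^{-\bar n_2/32}$. In a good block we have $f\ge1$, so all its stages, including replays, form one blind window of cost at most $1+(1+\bar n_2)/f\le10$.

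For any block, let $Y_i$ count its rounds in which the state of node $i$ differs from that in the preceding round, and let $Y=\sum_iY_i$. The block has at most $Y$ replays and at most $Y+1$ maximal runs of rounds with constant $\mathcal A(t)$. Replays occur only before the first round of a run. A run with an inaccessible node is a blind window of cost at most $1+\nu$. A run of $s$ rounds with all nodes accessible splits into at most $1+s/\ell$ short windows. A bad block therefore costs at most
\[
5\nu(Y+1)+\ell^{-1}\,\#\{t\text{ in the block}:\mathcal A(t)=[n]\}.
\]
A node switches in a given round with probability $2q\lambda$, and with conditional probability at most $\lambda$ given any past. Hence $\E Y_i\le3q$ and $\E Y_i^2\le(1+2\lambda B)\E Y_i\le12q$. Independence gives $\E Y^2\le12\bar n_2+9\bar n_2^2$, so $\E(Y+1)^2\le9\nu^2$. By the Cauchy--Schwarz inequality,
\[
\E\big[5\nu(Y+1)\mathbf 1_{\rm bad}\big]\le15\nu^2e^{-\bar n_2/64}\le C .
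\]
There are at most $1+\lambda T$ blocks, and on average $P_0T$ rounds have all nodes accessible. The expected cost of the plan is thus at most $\bar C=C(1+\lambda T)+P_0T/\ell$.

\emph{Step 3: conclusion.} Apply Proposition~\ref{prop} with $N_0=nT$ and $k=\lceil20\bar C\rceil$. The cost is at most $k/2$ with probability at least $9/10$. So the conclusion of the proposition holds with probability at least $4/5$ over the losses, the pattern and the seed. The losses are independent of the pattern and the seed, so it holds with this probability for some fixed losses. Since $\vartheta\le2\ln(1+\vartheta)$ and $\beta\le1$, we have $\ell\vartheta\le3\ln(1+\vartheta/\beta)\le C\ln(1+h)$. Therefore
\[
4k\ell\vartheta\le C\ln(1+h)+CT\big(\lambda\ln(1+h)+P_0/\sqrt\kappa\big).
\]
This proves the theorem when the second entry in \eqref{gamma} is the smaller one.

Otherwise, simulate the algorithm with the plan that has $T$ stages equal to $[n]$, treating the pattern as part of the seed. This plan costs at most $1+T/\ell$. Taking $k=\lceil2+2T/\ell\rceil$ gives $4k\ell\vartheta\le C\ln(1+h)+CT/\sqrt\kappa$.
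\end{proof}

\subsection{Proof of Theorem~\ref{upper}}\label{app3}
\begin{proof}
Let $o_i\in\{0,1\}$ indicate that node $i$ is inaccessible in a given round. The probability that it is inaccessible $t$ rounds later is
\begin{equation}\label{mc}
q+(o_i-q)(1-p-\lambda)^t .
\end{equation}
This is at most $q+o_ie^{-\lambda t}$, and its complement is at least $(1-q)(1-e^{-\lambda t})$.

We also use the standard potential for Nesterov's method \cite[Ch.~4]{acc}. Let $E$ be $\rho$-smooth and $\theta^2\rho$-strongly convex, with minimizer $w^*$. Put $\zeta=(1-\theta)/(1+\theta)$ and
\begin{equation}\label{P}
P(w^-,w)=E(w)-E(w^*)+\frac{\theta^2\rho}2\Big\|w^-+\frac{w-w^-}\theta-w^*\Big\|^2 .
\end{equation}
If $y=w+\zeta(w-w^-)$ and $w^+=y-\nabla E(y)/\rho$, then
\begin{equation}\label{nest}
P(w,w^+)\le(1-\theta)P(w^-,w).
\end{equation}

\emph{Step 1: the bound \eqref{up1}.} Starting from zero, take one step of Nesterov's method on $F$ in each round with $\mathcal A(t)=[n]$. By \eqref{nest}, $C\sqrt\kappa\ln(\kappa/\epsilon)$ steps suffice. By \eqref{mc}, from any state, all nodes are accessible $B\lceil\ln(2n)\rceil$ rounds later with probability at least $P_0/2$. So the first such round occurs after at most $CB\ln n/P_0$ rounds on average. The mean return time to this state is $1/P_0$, the inverse of its stationary probability. Markov's inequality gives \eqref{up1}.

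\emph{Step 2: the second algorithm.} Put
\[
\sigma=\frac1{32},\quad W=\lceil\ln(n\kappa)\rceil,\quad K=\min\{W,B\},\quad m=\lceil B/K\rceil,\quad
\rho=\max\Big\{\mu,\ \frac{32L\beta^2}{\sigma^5},\ \frac{16L}{\sigma m^2}\Big\}.
\]
Then $\mu\le\rho\le CL$. The Moreau envelope $E(y)=\min_x\{F(x)+\frac\rho2\|x-y\|^2\}$ is $\rho$-smooth and $\mu/2$-strongly convex, and it is minimized at $w^*$. The minimizing $x$ is $\operatorname{prox}(y)=y-\nabla E(y)/\rho$. We use \eqref{P} and \eqref{nest} for this $E$, with $\theta=\sqrt{\mu/(2\rho)}$.

Node $1$, which suffers outages like every other node, keeps all variables and requests gradients from the others. It works in \emph{phases}. A phase receives a pair $(x_{-1},x_0)$, initially $(0,0)$, and approximates the next $K$ exact iterates. These are defined by $x_{-1}^\circ=x_{-1}$, $x_0^\circ=x_0$, and
\begin{equation}\label{exact}
y_k^\circ=x_{k-1}^\circ+\zeta(x_{k-1}^\circ-x_{k-2}^\circ),\qquad x_k^\circ=\operatorname{prox}(y_k^\circ),\qquad 1\le k\le K .
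\end{equation}
Node $1$ first waits until it has met every node and collected $\nabla F_i(x_0)$. For $1\le k\le K$, it sets the estimate $x_k=x_0$ and the stored gradients $u_{k,i}=\nabla F_i(x_0)$. It then runs $C_1W$ \emph{epochs}, where $C_1$ is a large absolute integer, and passes $(x_{K-1},x_K)$ to the next phase.

Each epoch follows a round in which node $1$ is accessible, so node $1$ knows the indicators $o_i$ of that round. It fixes the centers $y_k=x_{k-1}+\zeta(x_{k-1}-x_{k-2})$ for the whole epoch. The epoch has $B$ idle rounds, followed by $K$ \emph{slots} of $m+1$ rounds each. It is then extended, if necessary, until node $1$ is accessible. Its expected length is at most $5B$.

Slot $k$ updates $x_k$ and the $u_{k,i}$; we drop the index $k$ to describe it. The slot is \emph{valid} if node $1$ is accessible in all its rounds. The work of an invalid slot is discarded. Let $r_{i,s}$ be the probability, given $o_i$, that node $i$ is accessible in rounds $1,\dots,s$ of the slot. For $i\ne1$, let $\pi_{i,s}$ be the indicator of this event divided by $r_{i,s}$, and let $\pi_{1,s}=1$. Define
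\[
f_s(z)=\frac1n\sum_i\Big[\langle u_i,z\rangle+\pi_{i,s}\big(F_i(z)-\langle u_i,z\rangle\big)\Big],\qquad
\Phi_s(z)=f_s(z)+\frac\rho2\|z-y\|^2 .
\]
Starting from $x^0=z^0=x$, round $s=1,\dots,m$ of the slot computes, with $\eta_s=2/(s+1)$,
\begin{align*}
\tilde x^s&=(1-\eta_s)x^{s-1}+\eta_sz^{s-1},\\
z^s&=\arg\min_z\Big\{\langle\nabla f_s(\tilde x^s),z\rangle+\frac\rho2\|z-y\|^2+\frac L{\sigma s}\|z-z^{s-1}\|^2\Big\},\\
x^s&=(1-\eta_s)x^{s-1}+\eta_sz^s .
\end{align*}
This needs one gradient from each node with $\pi_{i,s}>0$, and these nodes are accessible. In round $m+1$, the estimate becomes $x^+=x^m$, and each node in $\mathcal R=\{i:\pi_{i,m+1}>0\}$ supplies $u_i^+=\nabla F_i(x^m)$. The other stored gradients are unchanged.

\emph{Step 3: one slot.} Condition on the history before the epoch. With $\Delta_i=u_i-\nabla F_i(x^\circ)$, define
\[
\omega_i=1+\frac{\sigma^2n}{2\nu}\,o_i,\qquad
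\mathcal X=\frac\rho4\|x-x^\circ\|^2,\qquad
\mathcal Y=\frac1{4Ln}\sum_i\omega_i\|\Delta_i\|^2,\qquad \mathcal E=\mathcal X+\mathcal Y .
\]
A superscript $+$ denotes the value after the epoch. We claim that
\begin{equation}\label{slot}
\E\,\mathcal E^+\le(1-\sigma^2/4)\,\mathcal E+\rho\|y-y^\circ\|^2 .
\end{equation}

By \eqref{mc} and $m\le B$, we have $r_{i,s}\ge\frac12(1-e^{-1})(1-\lambda)^B\ge\sigma$, since $(1-\lambda)^B\ge1/8$. Thus $f_s$ is convex and $L/\sigma$-smooth, and the slot is valid with probability at least $\sigma$. Also $1-r_{i,m+1}\le o_i+q+pB\le o_i+4q$. As $q\le\nu/n$, it follows that
\begin{equation}\label{var}
\operatorname{Var}(\pi_{i,m+1})\le\frac{o_i+4q}\sigma\le\frac{2\nu}{\sigma^3n}\,\omega_i .
\end{equation}

Condition further on a trajectory of node $1$ for which the slot is valid. This does not change the law of the other nodes. Let $l_s$ be the linearization of $f_s$ at $\tilde x^s$ plus $\frac\rho2\|\cdot-y\|^2$. It is convex, and $l_s\le\Phi_s$. Smoothness, the bound $\eta_s/2\le1/s$, and the optimality of $z^s$ give
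\begin{align*}
\Phi_s(x^s)&\le(1-\eta_s)\Phi_s(x^{s-1})+\eta_s\Big[l_s(z^s)+\frac L{\sigma s}\|z^s-z^{s-1}\|^2\Big]\\
&\le(1-\eta_s)\Phi_s(x^{s-1})+\eta_s\Big[\Phi_s(x^\circ)+\frac L{\sigma s}\big(\|z^{s-1}-x^\circ\|^2-\|z^s-x^\circ\|^2\big)\Big].
\end{align*}
Each $\pi_{i,s}$ is a martingale in $s$, because $r_{i,s+1}=(1-p)r_{i,s}$. Since $x^s$ is determined by the end of round $s$,
\[
\E\big[\Phi_{s+1}(x^s)-\Phi_{s+1}(x^\circ)\big]=\E\big[\Phi_s(x^s)-\Phi_s(x^\circ)\big].
\]
Subtract $\Phi_s(x^\circ)$ from the preceding inequality, multiply by $s(s+1)$, take expectations, and sum over $s$. Because $s(s+1)(1-\eta_s)=(s-1)s$, the sum telescopes, and we get
\begin{equation}\label{inner}
\E\big[\Phi_{m+1}(x^m)-\Phi_{m+1}(x^\circ)\big]\le\frac{2L}{\sigma m(m+1)}\|x-x^\circ\|^2\le\frac{\mathcal X}2 .
\end{equation}

Since $\nabla F(x^\circ)=\rho(y^\circ-x^\circ)$, the gradient of $\Phi_{m+1}$ at $x^\circ$ is
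\[
\xi=\rho(y^\circ-y)+\frac1n\sum_i(1-\pi_{i,m+1})\Delta_i .
\]
The weights are independent and have mean one. By \eqref{var} and the choice of $\rho$,
\begin{equation}\label{xi}
\frac{\E\|\xi\|^2}\rho\le\rho\|y-y^\circ\|^2+\frac{8L\beta^2}{\sigma^3\rho}\,\mathcal Y\le\rho\|y-y^\circ\|^2+\frac{\sigma^2}4\,\mathcal Y .
\end{equation}
A convex $L$-smooth function exceeds its linearization by at least $1/(2L)$ times the squared difference of the gradients \cite[Theorem~2.1.5]{nesterov}. Since $\pi_{i,m+1}\ge1$ on $\mathcal R$,
\[
\Phi_{m+1}(x^m)-\Phi_{m+1}(x^\circ)\ge\langle\xi,x^m-x^\circ\rangle+\frac\rho2\|x^m-x^\circ\|^2+\frac1{2Ln}\sum_{i\in\mathcal R}\|\Delta_i^+\|^2 .
\]
The inner product is at least $-\|\xi\|^2/\rho-\frac\rho4\|x^m-x^\circ\|^2$. With \eqref{inner} and \eqref{xi}, a valid slot therefore satisfies
\begin{equation}\label{valid}
\E\Big[\mathcal X^++\frac1{2Ln}\sum_{i\in\mathcal R}\|\Delta_i^+\|^2\Big]\le\frac{\mathcal X}2+\frac{\sigma^2}4\,\mathcal Y+\rho\|y-y^\circ\|^2 .
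\end{equation}
A node in $\mathcal R$ is accessible at the end of the slot. By \eqref{mc}, the conditional mean of its weight $\omega_i^+$ at that time is at most $2$. So the left side of \eqref{valid} bounds the mean of $\mathcal X^+$ plus the contribution of the refreshed gradients to $\mathcal Y^+$.

Now remove the conditioning on node $1$. Each stored gradient is refreshed with probability at least $\sigma^2$. The epoch lasts at least $B$ rounds, so \eqref{mc} gives
\[
\E\big[\omega_i^+\mathbf 1\{i\text{ is not refreshed}\}\big]\le1-\sigma^2+\frac{\sigma^2n}{2\nu}\Big(q+\frac{o_i}e\Big)\le\Big(1-\frac{\sigma^2}2\Big)\omega_i .
\]
This also holds for $i=1$, since $o_1^+=0$. An invalid slot leaves $\mathcal X$ unchanged. Adding the contributions yields
\[
\E\,\mathcal E^+\le(1-\sigma/2)\mathcal X+(1-\sigma^2/4)\mathcal Y+\rho\|y-y^\circ\|^2,
\]
which proves \eqref{slot}.

\emph{Step 4: one phase.} Restore the index $k$, with $\mathcal E_{-1}=\mathcal E_0=0$. The reference points \eqref{exact} stay fixed during the phase, and
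\[
\rho\|y_k-y_k^\circ\|^2\le\rho\big(2\|x_{k-1}-x_{k-1}^\circ\|+\|x_{k-2}-x_{k-2}^\circ\|\big)^2\le20(\mathcal E_{k-1}+\mathcal E_{k-2}).
\]
Let $a=\sigma^2/320$ and $\Psi=\sum_{k=1}^Ka^k\mathcal E_k$. By \eqref{slot}, each epoch gives
\[
\E\Psi^+\le(1-\sigma^2/4+40a)\Psi=(1-\sigma^2/8)\Psi .
\]
Write $P=P(x_{-1},x_0)$. By \eqref{nest}, $\|x_k^\circ-w^*\|^2\le4P/\mu$ for $0\le k\le K$. Since $\omega_i\le n$ and $\rho\le CL$, we have $\Psi\le Cn\kappa P$ before the first epoch. Now $K\le W$ and $\theta^{-2}\le C\kappa$. Hence, for a large enough absolute constant $C_1$, after $C_1W$ epochs,
\[
\E\,\mathcal E_k\le a^{-K}\E\Psi\le\big(e^{-K}\theta/16\big)^2P\qquad\text{for all }k .
\]
The function $\sqrt{E-E(w^*)}$ is $\sqrt{\rho/2}$-Lipschitz, because $\|\nabla E\|^2\le2\rho(E-E(w^*))$. So the square root of \eqref{P} is $\sqrt\rho$-Lipschitz in each argument. Using \eqref{nest} and $\sqrt\rho\,\|x_k-x_k^\circ\|\le2\sqrt{\mathcal E_k}$, we obtain
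\[
\big(\E\,P(x_{K-1},x_K)\big)^{1/2}\le\big(e^{-K\theta/2}+e^{-K}\theta/4\big)\sqrt P\le e^{-K\theta/4}\sqrt P .
\]

\emph{Step 5: counting rounds.} Initially $P\le\rho\|w^*\|^2$, and always $\|x_0-w^*\|^2\le4P/\mu$. Thus $\lceil C\ln(\kappa/\epsilon)/(K\theta)\rceil$ phases reduce the mean squared error to $\epsilon^2\|w^*\|^2/6$.

By \eqref{mc}, from any state, nodes $1$ and $i$ are both accessible $B$ rounds later with probability at least $1/11$. A union bound shows that collecting the gradients at $x_0$ takes at most $CB\ln n$ rounds on average. A phase therefore takes at most $CWB$ rounds on average. Finally,
\[
\frac1\theta\le C\Big(1+\beta\sqrt\kappa+\frac{\sqrt\kappa}m\Big),\qquad \frac{WB}K=\max\{W,B\},\qquad \frac{WB}{Km}\le W,\qquad \beta\sqrt\kappa=\frac1h\le\sqrt\kappa .
\]
So the expected total number of rounds is at most
\[
CWB+C\big(W\sqrt\kappa+B(1+1/h)\big)\ln(\kappa/\epsilon).
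\]
Applying Markov's inequality to the error and to the number of rounds, each with failure probability $1/6$, gives \eqref{up2}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{app4}
\begin{proof}
For all sufficiently small $\epsilon$, Theorems~\ref{lower} and \ref{upper} give
\begin{equation}\label{both}
c\min\Big\{\frac{\sqrt\kappa}{P_0},\ \sqrt\kappa+\frac1{\lambda\ln(1+h)}\Big\}
\le\frac{T(\epsilon)}{\ln(1/\epsilon)}\le
C\min\Big\{\frac{\sqrt\kappa}{P_0},\ \sqrt\kappa\ln(n\kappa)+\frac{1+1/h}\lambda\Big\},
\end{equation}
where we used that the minimum on the left is at most $3/\gamma$. Since $(1+1/h)\ln(1+h)\le1+\ln(1+h)$ and $h\le n$, the two sides always differ by a factor $O(\ln(n\kappa))$.

If $\kappa\ge n^2/\nu$, then $h\le1$ and $\kappa\ge n$. Hence $1+1/h\le2/h$ and $\ln(n\kappa)\le2\ln\kappa$. Moreover, $\ln(1+h)\le h$ and $1/(\lambda h)=\sqrt\kappa\,\sqrt\nu/(\lambda n)$. Dividing \eqref{both} by $\sqrt\kappa$ proves the corollary.
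\end{proof}
\end{document}
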